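# THE LIMITS OF VARIABLE FIXING IN A TIME-INDEXED FORMULATION FOR UNRELATED PARALLEL MACHINE SCHEDULING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variable fixing in the time-indexed formulation for scheduling $n$ jobs on unrelated machines, with processing times at most $p$ and arbitrary costs. We give a rule that runs in near-linear time, keeps an optimal schedule, and leaves $O(n\log n)$ machines, $O(pn\log^2 n/\log\log n)$ capacity constraints and at most $(2p-1)n^2$ variables. For every fixed $p\ge2$ we show that, unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time fixing rule improves either of the first two guarantees by more than a constant factor, even if it is told the optimal value. For every fixed $p\ge3$, the constant $2p-1$ in the third guarantee is best possible for such rules unless $\mathrm{NP}=\mathrm{RP}$.

**Mathematics Subject Classification.** 90B35, 90C10, 68Q17.

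**Keywords.** Unrelated machines, time-indexed formulation, preprocessing, variable fixing, lower bounds.

## 1. Introduction

The time-indexed formulation studied by Sousa and Wolsey [12] accommodates arbitrary starting costs, but its size grows with the horizon and with the number of machines. Berghman *et al.* [2] reduce it by combining valid inequalities with variable fixing, based on reduced costs and on the penalties of Driebeek [6]. Depending on the class of instances and on the available upper bound, they fix from about 18% to 99% of the variables. They name better upper bounds as one way to get further. This raises the question of how small *any* efficient fixing procedure can be guaranteed to make the formulation.

The closest results we know concern related problems. For unweighted job interval selection on proper interval graphs, van Bevern *et al.* [14] give a kernel with $4k^2\omega$ intervals, where $k$ jobs are to be selected and $\omega$ is the clique number. They also show that polynomial kernels are unlikely for general intervals. Asinowski *et al.* [1] bound the number of houses used by Pareto optimal allocations, which corresponds to unit processing times. General lower bound methods for preprocessing, such as those of Chen *et al.* [3] and Dell and van Melkebeek [5], exclude certain polynomial kernels or determine their degree. They do not resolve logarithmic or constant factors.

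This paper determines the best possible guarantees for variable fixing. We (1) give a combinatorial rule that leaves a number of constraints nearly linear in $n$, whatever the horizon and the number of machines, (2) construct instances showing that its logarithmic factors are unavoidable, and (3) find the leading constant for the number of variables when $p\ge3$. Table 1 lists the results. The lower bounds hold for all deterministic polynomial-time fixing rules, even when supplied with a perfect upper bound.

TABLE 1. Worst-case size after variable fixing, for $n$ jobs and processing times at most $p$. In the lower bounds, $p$ and $\varepsilon>0$ are fixed.

| | Upper bound | Lower bound | Conditions for the lower bound |
|---|---|---|---|
| Machines | $O(n\log n)$ | $\Omega(n\log n)$ | $p\ge2$, $\mathrm P\ne\mathrm{NP}$ |
| Capacity constraints | $O\left(\frac{pn\log^2n}{\log\log n}\right)$ | $\Omega\left(\frac{pn\log^2n}{\log\log n}\right)$ | $p\ge2$, $\mathrm P\ne\mathrm{NP}$ |
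| Variables | $(2p-1)n^2$ | $(2p-1-\varepsilon)n^2$ | $p\ge3$, $\mathrm{NP}\ne\mathrm{RP}$ |

Section 2 gives the formulation and defines fixing rules, and Section 3 recalls known bounds. The new rule is analyzed in Section 4. Section 5 constructs the extremal instances, from which Section 6 derives the lower bounds. We conclude in Section 7.

## 2. Integer programming formulation

There are $n$ jobs, $m$ machines and $T$ time periods. Job $i$ needs $p_{ik}\in\{1,\dots,p\}$ consecutive periods on machine $k$. Starting it there in period $t$ costs $c_{ikt}$ and is recorded by a variable $x_{ikt}$, defined for $1\le t\le T-p_{ik}+1$. With sums restricted to defined variables, the model of [2] reads

$$\min\sum_{i,k,t}c_{ikt}x_{ikt}\tag{2.1}$$

subject to

$$\sum_{k,t}x_{ikt}=1\qquad\forall i,\tag{2.2}$$

$$\sum_i\sum_{s=t-p_{ik}+1}^{t}x_{iks}\le1\qquad\forall k,t,\tag{2.3}$$

$$x_{ikt}\in\{0,1\}\qquad\forall i,k,t.\tag{2.4}$$

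The input lists all costs explicitly, and $z^*_{\rm IP}$ denotes the optimal value. We identify a schedule with its set of variables of value 1. Two variables *overlap* if they occur in a common capacity constraint (2.3). Logarithms are to base 2.

A *fixing rule* is a deterministic algorithm that receives an instance and a number UB, keeps some variables, and fixes the others to 0. Variables fixed to 1 count as kept. The only requirement is that, when the instance is feasible and $\mathrm{UB}=z^*_{\rm IP}$, the kept variables contain at least one optimal schedule. The rule *leaves* a machine or a capacity constraint if some kept variable belongs to it.

The preprocessing algorithm of [2], with both of its classes of cuts, can be implemented as a polynomial-time fixing rule. So can probing on every variable, and so can any dominance test that runs in polynomial time. Procedures that rewrite an instance, for example by merging machines, fall outside the definition.

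## 3. Known bounds

Order the variables of each job by nondecreasing cost, breaking ties in a fixed way, and write $u\prec v$ if $u$ comes before $v$. Call a schedule of a set of jobs *stable* if, whenever a job uses $v$, each of its variables $u\prec v$ overlaps a variable used by another job.

Any schedule can be made stable, at no extra cost, by repeatedly moving a job to an earlier variable in its order. Hence a rule may discard any variable that belongs to no stable schedule. The following bound is standard, and is of the same type as the kernel in [14].

**Fact 3.1.** In a stable schedule, each job uses one of its first $(n-1)(2p-1)+1$ variables.

Indeed, each of the other jobs overlaps at most $2p-1$ of its variables. Fact 3.1 leaves at most $(2p-1)n^2$ variables, but it may also leave quadratically many machines and constraints.

For $p=1$, stable schedules are the 1-Pareto optimal matchings of [1], with the pairs $(k,t)$ as houses. By [1], they together use at most $n(\ln n+1)$ houses. A doubling construction of Henze *et al.* [9] shows that this order is attained. That construction is no obstacle to variable fixing, since for $p=1$ one can solve the assignment problem and keep $n$ variables. The problem is NP-hard from $p=2$ onwards [4], and we will see that overlapping intervals also change the extremal count.

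## 4. A new preprocessing algorithm

On each machine, divide the starting times into consecutive blocks of $p$ periods, the last possibly shorter. We call these blocks *cells*. A variable lies in the cell of its starting time. Consecutive cells of a machine are *neighbors*. Overlapping variables lie in the same cell or in neighboring cells.

Algorithm 1 gives labels $\lambda(Q)$ to some cells $Q$. Unlabeled cells have $\lambda(Q)=\infty$. Informally, a label estimates how many jobs are needed to push some job into that cell.

---

**Algorithm 1.** Fixing by cell labels.

Set $f_i=4$ for every job $i$. Call $i$ *eligible* if $f_i\le16n$ and $i$ has a variable in an unlabeled cell.

**while** some job is eligible **do**

1. Choose an eligible job $i$ with smallest $f_i$.
2. Let $u$ be its first variable that lies in an unlabeled cell, and let $Q$ be that cell. Set $\lambda(Q)=f_i$. We say that $i$ labels $Q$ *through* $u$.
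3. Let $\mu(Q)$ be the smallest label among $Q$ and its neighbors. Increase $f_i$ by $\lfloor\mu(Q)/4\rfloor$.

**end while**

Fix to 0 the variables in unlabeled cells and those excluded by Fact 3.1.

---

The values $f_i$ only grow and the set of eligible jobs only shrinks. Labels are therefore assigned in nondecreasing order, and they lie in $[4,16n]$. In particular, $\mu(Q)$ is also the smallest *final* label among $Q$ and its neighbors. After sorting, the list of each job is scanned once. With a heap for the values $f_i$, the algorithm takes $O(V\log V)$ operations on an instance with $V$ variables.

**Theorem 4.1.** *Algorithm 1 keeps every stable schedule of every subset of the jobs. In particular, it is a fixing rule.*

*Proof.* Consider a stable schedule. Let job $i$ use the variable $v_i$ in cell $Q_i$, and put $\ell_i=\min\{\lambda(Q_i),16n+1\}$. Let $O_i$ be the set of cells that $i$ labels through a variable $u\prec v_i$. We claim that

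$$\ell_i\le F_i:=4+\sum_{Q\in O_i}\lfloor\mu(Q)/4\rfloor.\tag{4.1}$$

This is clear if $F_i>16n$, so assume $F_i\le16n$. As long as $Q_i$ is unlabeled, every cell labeled by $i$ belongs to $O_i$. During that time $f_i\le F_i$, and $i$ is eligible. Thus $Q_i$ is eventually labeled, and Step 1 gives $\lambda(Q_i)\le F_i$. This proves (4.1).

Let $Q\in O_i$ be labeled through $u$. By stability, $u$ overlaps $v_j$ for some other job $j$. Charge $Q$ to one such $j$. The cell $Q_j$ equals $Q$ or is a neighbor of it, so $\mu(Q)\le\lambda(Q_j)$. Since also $\mu(Q)\le16n$, we have $\mu(Q)\le\ell_j$.

The sets $O_i$ are disjoint, and each job is charged for at most three cells. Summing (4.1) over the scheduled jobs gives

$$\sum_i\ell_i\le4n+\frac34\sum_j\ell_j.$$

Hence $\sum_i\ell_i\le16n$, so every $Q_i$ is labeled. Fact 3.1 completes the proof. □

**Theorem 4.2.** *Algorithm 1 leaves at most $9n\log(4n)$ machines, $O(pn\log^2n/\log\log n)$ capacity constraints and at most $(2p-1)n^2$ variables. The implied constant is absolute.*

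*Proof.* Put $\Lambda=\log(4n)$. For $\theta\ge1$, call a labeled cell $Q$ *$\theta$-flat* if $\mu(Q)\ge\lambda(Q)/\theta$. Since $\lfloor\mu/4\rfloor\ge\mu/8$ for $\mu\ge4$, labeling such a cell multiplies $f_i$ by at least $1+1/(8\theta)$. If a job labels $s$ of them, then

$$4\left(1+\frac1{8\theta}\right)^{s-1}\le16n.$$

As $(1+1/(8\theta))^{8\theta}\ge2$, this gives $s\le1+8\theta\Lambda\le9\theta\Lambda$. So there are at most $9n\theta\Lambda$ cells that are $\theta$-flat.

Call a labeled cell a *seed* if none of its neighbors was labeled before it. Seeds are 1-flat, so there are at most $9n\Lambda$ of them. The first cell labeled on a machine is a seed, which proves the bound on machines.

Every other labeled cell $Q$ has a neighbor that was labeled earlier and has label $\mu(Q)$. Choose one as the parent of $Q$. A sequence of parents never revisits a cell, so it moves in one direction until it reaches a seed. The non-seed cells therefore form at most $18n\Lambda$ paths, at most one on each side of each seed.

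Along a path, moving away from the seed, labels do not decrease. At a cell that is not $\theta$-flat they grow by a factor greater than $\theta$. For $\theta>1$, a path thus contains at most $\Lambda/\log\theta$ such cells. The number of labeled cells is at most

$$9n\theta\Lambda+\frac{18n\Lambda^2}{\log\theta}.$$

Take $\theta=\sqrt\Lambda$, and note that the variables of one cell occur in at most $2p-1$ capacity constraints. The bound on variables is Fact 3.1. □

## 5. A class of extremal instances

In this section all processing times equal $p\ge2$. For $a\ge0$, *position* $a$ of a machine is the interval of length $p$ that starts in period $1+p\lfloor a/2\rfloor+(a\bmod2)$. Positions $a$ and $b$ overlap if and only if $|a-b|\le1$.

We describe an instance by listing its *admissible* variables, with nonnegative integer costs. Every other variable costs $1+nc_{\max}$, where $c_{\max}$ is the largest admissible cost. If an admissible schedule exists, every optimal schedule is admissible.

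### 5.1. Example

Let three jobs earn profits 3, 4 and 3 in positions 0, 1 and 2 of one machine, and let each have an alternative elsewhere with profit 0. If the middle job and just one outer job are present, the outer job leaves. If all three are present, the middle job leaves. Thus each of the three can be displaced by a suitable set of competitors.

We repeat this device at $\Theta(\log n)$ scales of profit, in the spirit of the doubling construction of [9]. We also extend each machine by a tail of further positions. Each tail position is blocked from the position before it, by a job acting at a much larger scale. Few competitors are needed to put that job in place, which lets the tails reach length $\Theta(\log n/\log\log n)$.

### 5.2. Slots and trees

Fix an integer $g\ge2$, and put $r=2^g$ and $h=gr$. A *slot* is a pair $s=(k,a)$ with $1\le k\le h$ and $0\le a\le r+2$. It is a *head* if $a\le2$ and a *tail* otherwise. Its *type* is $\min\{a,2\}$.

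Table 2 assigns to each slot a phase $\varphi\in\{1,\dots,2h\}$, a profit $w(s)$, a margin $\delta(s)$ and a set $B(s)$ of blockers. It uses the units $U_\varphi=2r\cdot8^{2h-\varphi}$.

TABLE 2. The data of slot $(k,a)$.

| $a$ | Phase $\varphi$ | Profit $w$ | Margin $\delta$ | Blockers $B$ |
|---|---|---|---|---|
| $0$ or $2$ | $k$ | $3U_\varphi$ | $2U_\varphi$ | $(k,1)$ |
| $1$ | $k$ | $4U_\varphi$ | $3U_\varphi$ | $(k,0),(k,2)$ |
| $3,\dots,r+2$ | $k+(a-2)g$ | $\left(1-\frac{a-3}{2r}\right)U_\varphi$ | $\frac{U_\varphi}{2r}$ | $(k,a-1)$ |

We call $s'$ *better* than $s$ if the two have the same type and $w(s')>w(s)$.

**Lemma 5.1.** *Slots of the same type have distinct profits. Moreover:*

1. *if $s$ is better than $s'$, then $w(s)-w(s')\ge\delta(s)$;*
2. *every slot $s$ satisfies $\sum_{b\in B(s)}\delta(b)\ge w(s)\ge\delta(s)$.*

*Proof.* Phase $\varphi$ has at most one head of each type, and a head satisfies $w-\delta=U_\varphi$. The tails of the phase have distinct values of $a$. Their profits are therefore distinct multiples of $U_\varphi/(2r)$ between $U_\varphi/2+U_\varphi/(2r)$ and $U_\varphi$. Profits in later phases are at most $4U_{\varphi+1}=U_\varphi/2$. This gives distinctness and (1).

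For heads, (2) can be read from the table. The blocker of a tail of phase $\varphi$ has phase $\varphi-g$. Its margin is thus at least $8^gU_\varphi/(2r)\ge U_\varphi$, which gives (2) for tails. □

Define a rooted tree $\mathcal T(s)$ whose nodes carry slots. The root carries $s$. For every $s'$ better than $s$ and every $b\in B(s')$, attach a copy of $\mathcal T(b)$ to the root by an edge marked $(s',b)$.

Let $\tilde w$ be obtained from $w$ by lowering the profit of each slot $(k,1)$ to $3U_k$. This preserves the order within each type. Along a path from the root with marks $(s_1,b_1),\dots,(s_d,b_d)$, we have $s_e\ne b_e$ for all $e$, and

$$\tilde w(s)<\tilde w(s_1)\le\tilde w(b_1)<\tilde w(s_2)\le\tilde w(b_2)<\cdots.\tag{5.1}$$

All these slots are therefore distinct, and the tree is finite.

**Lemma 5.2.** *Each tree $\mathcal T(s)$ has at most $4^{2h}$ nodes.*

*Proof.* We show that a head of phase $\varphi$ has a tree with at most $4^{\varphi-1}$ nodes, and a tail of phase $\varphi$ one with at most $4^\varphi$ nodes. Use induction on the phase, treating heads before tails.

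Among the slots of one type in phase $\psi$, there is at most one head, with at most two blockers, both heads of phase $\psi$. There are at most $r$ tails, each with one blocker of phase $\psi-g$. The subtrees attached for these slots have in total at most

$$2\cdot4^{\psi-1}+r\,4^{\psi-g}\le3\cdot4^{\psi-1}$$

nodes. Slots better than a head of phase $\varphi$ have phase less than $\varphi$, and slots better than a tail have phase at most $\varphi$. Both claims follow from $1+\sum_{\psi=1}^{j}3\cdot4^{\psi-1}=4^j$. □

### 5.3. The instances and their optimal schedules

Choose a prime $N$ with $2^{9h}<N<2^{9h+1}$, and a shift $\sigma(s)\in\mathbb Z_N$ for each slot, to be specified below. The instance $I_g$ has $3N$ jobs $(\alpha,y)$ and $hN$ machines $(k,y)$, where $\alpha\in\{0,1,2\}$, $1\le k\le h$ and $y\in\mathbb Z_N$.

For each slot $s=(k,a)$ of type $\alpha$, job $(\alpha,y)$ has one admissible variable $x(s,y)$. It occupies position $a$ of machine $(k,y+\sigma(s))$ and costs $5U_1-w(s)>0$. Thus each of the positions $0,\dots,r+2$ of each machine carries exactly one admissible variable.

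**Theorem 5.3.** *The shifts can be chosen so that, for every admissible variable $x(s,y)$, some subset $J(s,y)$ of the jobs has a unique optimal schedule, and that schedule uses $x(s,y)$. The shifts, subsets and schedules can be computed in time polynomial in $N$.*

*Proof.* For a node $v$ of $\mathcal T(s)$ with slot $s_v$ and path marks $(s_1,b_1),\dots,(s_d,b_d)$, define two linear forms in the shifts:

$$Y_v=\sum_{e=1}^d\bigl(\sigma(s_e)-\sigma(b_e)\bigr),\qquad M_v=Y_v+\sigma(s_v).$$

By (5.1), nothing cancels in $Y_v$, and sorting its terms by $\tilde w$ recovers the path. So distinct nodes of a tree have distinct forms $Y_v$.

For $d\ge1$ we have $s_v=b_d$, and $M_v$ similarly determines $s_1,b_1,\dots,b_{d-1},s_d$. The form $M_v$ of the root is the only one that contains $\sigma(s)$. Hence two nodes have the same form $M_v$ only if they are siblings carrying $(k,0)$ and $(k,2)$, attached for the same slot $(k,1)$.

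We require that, within each tree, distinct forms $Y_v$ take distinct values modulo $N$, and likewise for the forms $M_v$. There are $h(r+3)\le2^h$ trees. By Lemma 5.2, there are at most $2^h4^{4h}<N$ requirements. Each says that a nonzero form with coefficients in $\{-2,\dots,2\}$ does not vanish. Choose the shifts one at a time. A requirement forbids just one value of the last shift that occurs in it, so a choice is always available.

Now fix $s$ and $y$. Associate with each node $v$ of $\mathcal T(s)$ the job $(\alpha,y+Y_v)$, where $\alpha$ is the type of $s_v$. These jobs are distinct, and they form $J(s,y)$. The *reference schedule* places the job of $v$ in slot $s_v$, on a machine with second index $y+M_v$. Two jobs share a machine only in positions 0 and 2, so this schedule is feasible. Its root uses $x(s,y)$.

On $J(s,y)$, minimizing cost amounts to maximizing profit. Consider any admissible schedule of this set. Let $\Delta(v)$ be the profit of the jobs in the subtree of $v$ under the reference schedule, minus their profit under the schedule considered. We prove, from the leaves upwards, that

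$$\Delta(v)\ge0,\quad\text{and}\quad\Delta(v)\ge\delta(s_v)\text{ if the job of }v\text{ is not in slot }s_v.\tag{5.2}$$

If the job is in slot $s_v$, this follows by summing over the children. If it is in a worse slot, we add Lemma 5.1(1).

Suppose it is in a better slot $s'$. For each $b\in B(s')$, the child reached by the edge $(s',b)$ has its reference position on the same machine, adjacent to the position now occupied. None of these children can be in its reference slot. By induction and Lemma 5.1(2),

$$\Delta(v)\ge w(s_v)-w(s')+\sum_{b\in B(s')}\delta(b)\ge w(s_v)\ge\delta(s_v).$$

This proves (5.2). Applying it to the topmost nodes whose jobs have moved shows that every other admissible schedule is strictly worse. □

For $I_g$ we have $\log n=\Theta(h)$ and $\log\log n=\Theta(g)$. Its admissible variables meet $hN$ machines and at least $pNhr/2=pNh^2/(2g)$ capacity constraints. This gives a converse to Theorems 4.1 and 4.2 that needs no complexity assumption.

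**Corollary 5.4.** *Any set of variables of $I_g$ that contains an optimal schedule for every subset of the jobs meets $\Omega(n\log n)$ machines and $\Omega(pn\log^2n/\log\log n)$ capacity constraints.*

## 6. Lower bounds for preprocessing

A fixing rule needs to serve only the full set of jobs. We therefore arrange that the subset of jobs that actually competes is hard to compute.

### 6.1. Controlling an instance by a formula

A *port* is an extra place that holds at most one job, from a specified set, at cost 0. It can be used only when it is *open*. A *scenario* specifies which ports are open. We write $z(\omega)$ for the least cost of an admissible schedule in scenario $\omega$. The size $|\Phi|$ of a CNF formula counts its Boolean variables, clauses and literal occurrences.

The next lemma uses the familiar variable cycles of satisfiability reductions; compare [14].

**Lemma 6.1.** *Let $p\ge2$. Consider an instance with ports and $T\ge2p+1$. Let $\Phi$ be a CNF formula with a designated Boolean variable for each port, and with nonnegative integer charges on its Boolean variables. In polynomial time one can build an ordinary instance, with $O(|\Phi|)$ extra jobs and machines, whose admissible schedules consist exactly of*

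- *a satisfying assignment of $\Phi$, with a true literal chosen in each clause, and*
- *an admissible schedule of the given instance, where the open ports are those with a true Boolean variable.*

*The cost is that of the latter schedule plus the charges of the true Boolean variables. All new processing times equal $p$.*

*Proof.* For a Boolean variable with $d-2$ occurrences, create $d$ jobs and $d$ machines, indexed by $\mathbb Z_d$. Job $j$ may take position 1 of machine $j$ ("true") or position 2 of machine $j-1$ ("false"). If job $j$ is true, job $j+1$ must be true, so all $d$ jobs agree. On each of these machines, position 3 is available exactly when they are true, and position 0 exactly when they are false.

Give each occurrence its own machine of the cycle, using position 3 for a positive literal and position 0 for a negative one. Each clause becomes a job that may take the position of any of its literals. A port becomes position 3 of a spare machine in the cycle of its Boolean variable. Put the charge on the true position of job 0, and give all other new admissible variables cost 0. □

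### 6.2. Machines and capacity constraints

**Theorem 6.2.** *There is an absolute constant $\gamma>0$ with the following property. Fix $p\ge2$ and assume $\mathrm P\ne\mathrm{NP}$. For every polynomial-time fixing rule there are instances, with $n$ arbitrarily large, on which the rule, given $\mathrm{UB}=z^*_{\rm IP}$, leaves at least*

$$\gamma n\log n\ \text{ machines}\qquad\text{and}\qquad\gamma\,\frac{pn\log^2n}{\log\log n}\ \text{ capacity constraints}.$$

*All processing times equal $p$, and the costs are integers bounded by a polynomial in $n$. The bound on constraints also holds for any fixed number $m\ge1$ of machines.*

*Proof.* Give every job of $I_g$ its own port. For each admissible variable $x(s,y)$, define a scenario in which exactly the ports of $J(s,y)$ are closed, and call $x(s,y)$ its *target*. There are $L=Nh(r+3)\le N^2$ scenarios. A job with an open port uses it in every optimal schedule, since its other costs are positive. By Theorem 5.3, every optimal schedule of a scenario uses its target.

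Take $N^3$ disjoint copies of this instance. Suppose we are given $L$ CNF formulas $\Psi_\omega$, one for each scenario, of size at most $N$ and on disjoint sets of Boolean variables. Introduce a selector $e_\omega$ for each scenario and a Boolean variable $o_j$ for each job $j$ of $I_g$. Let $\Phi$ say that

- exactly one selector is true;
- $e_\omega$ implies each clause of $\Psi_\omega$;
- $e_\omega$ implies that each $o_j$ gives the state of the port of $j$ in scenario $\omega$;
- in every copy, the Boolean variable of the port of $j$ equals $o_j$.

Then $|\Phi|=O(L^2+LN+N^4)=O(N^4)$. Put $Z=N^3\max_\omega z(\omega)$, charge $Z-N^3z(\omega)$ to $e_\omega$, and apply Lemma 6.1. The resulting instance has $n=\Theta(N^4)$ jobs. Its costs are polynomially bounded, because $U_1\le N$.

If some $\Psi_\omega$ is satisfiable, then $z^*_{\rm IP}=Z$. Every optimal schedule then selects a scenario whose formula is satisfiable, and uses the target of that scenario in every copy.

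The targets of all copies meet $N^4h$ machines and at least $pN^4h^2/(2g)$ constraints. Since $\log n=\Theta(h)$ and $\log\log n=\Theta(g)$, it suffices to show that the rule keeps *all* targets on arbitrarily large instances of this kind in which some $\Psi_\omega$ is satisfiable.

Suppose instead that it removes a target from every such instance with $g\ge g_0$. We can then discard one of any $L$ formulas without changing whether at least one is satisfiable. To do so, run the rule with $\mathrm{UB}=Z$, stopping it at its time bound. If it removes a target of some scenario $\omega$, discard one such $\Psi_\omega$; otherwise discard any formula. When no formula is satisfiable, any choice is correct. When some formula is satisfiable, a target is removed, and the optimal schedule kept by the rule selects a satisfiable $\Psi_{\omega'}$ with $\omega'\ne\omega$.

We finish with the pruning argument known from P-selective sets [10]. Given a CNF formula $\Psi$, choose the least $g\ge g_0$ with $2^{9h}\ge|\Psi|$. Raising $g$ by one at most triples $h$, so $N$ is polynomial in $|\Psi|$. Maintain a list of restrictions of $\Psi$, starting with $\Psi$ itself. For each Boolean variable in turn, replace every entry by its two restrictions. Then apply the discarding step to $L$ entries at a time until fewer than $L$ remain.

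Throughout, the list contains a satisfiable entry if and only if $\Psi$ is satisfiable. At the end, all entries are constants. This decides satisfiability in polynomial time, contradicting $\mathrm P\ne\mathrm{NP}$.

For fixed $m$, place the horizons of all machines one after another on machine 1, as in [2], and make every additional variable inadmissible. The admissible schedules are unchanged, and the same proof applies. □

Deleting repeated or dominated capacity constraints cannot change the dependence on $n$. Each constraint contains at most two targets, so $\Omega(n\log^2n/\log\log n)$ constraints would remain.

### 6.3. Variables

For the number of variables, the elementary bound of Fact 3.1 turns out to have the right constant when $p\ge3$.

**Theorem 6.3.** *Fix $p\ge3$ and $\varepsilon>0$, and assume $\mathrm{NP}\ne\mathrm{RP}$. For every polynomial-time fixing rule there are instances, with $n$ arbitrarily large, on which the rule, given $\mathrm{UB}=z^*_{\rm IP}$, keeps more than $(2p-1-\varepsilon)n^2$ variables and removes less than a fraction $\varepsilon$ of all variables. The processing times lie in $\{1,p\}$, and the costs are integers bounded by a polynomial in $n$. For $p=2$, the bound on kept variables holds with $(2-\varepsilon)n^2$ instead.*

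The proof needs a different construction and is deferred to Appendix A.

## 7. Conclusion

For fixed $p\ge2$, and unless $\mathrm P=\mathrm{NP}$, the best guarantee of polynomial-time variable fixing is $\Theta(n\log n)$ machines and $\Theta(pn\log^2n/\log\log n)$ capacity constraints. For fixed $p\ge3$, and unless $\mathrm{NP}=\mathrm{RP}$, it is $(2p-1+o(1))n^2$ variables. One rule attains all three bounds, using only the order of each job's costs. Stronger relaxations and better heuristics may fix many more variables on particular instances, as in [2], but they cannot improve these worst-case guarantees in polynomial time.

For $p=2$, the constant for the number of variables is only located between 2 and 3. We also do not know whether preprocessing that may rewrite the instance can reach $O(pn)$ constraints. Algorithm 1 has not been tested computationally, and instances with long horizons would be the natural place to do so.

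## Appendix A.

We prove Theorem 6.3. The proof of Theorem 6.2 spends jobs on every scenario, whereas we now need about $(2p-1)n^2$ scenarios and can afford only $o(n)$ extra jobs. We first build an instance with few ports, and then select its scenario by hashing.

Let $q$ be a power of two, $W=pq+1$ and $T=\max\{3p-2,2p+1\}$. There are $q^2$ *rows*, divided into $q$ *classes* of $q$ rows. Row $u$ has main jobs $(u,a)$ and machines $(u,a)$, for $1\le a\le q$. For $|d|<p$, *offset* $d$ denotes the periods $p+d,\dots,2p-1+d$. Let $H=\{p,\dots,2p-1\}$ be offset 0. Every offset meets $H$.

Main job $(u,a)$ has length 1 on machine $(u,a+1)$, if $a<q$, and length $p$ elsewhere. It may be

- *at home*, in offset 0 of machine $(u,a)$, at cost 0;
- *shifted*, if $a<q$, to period $p+1$ of machine $(u,a+1)$, at cost $p$;
- *away*, in any offset $d$ of any machine of another class, at cost $W+|d|$;
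- in the port of row $u$, which is shared by the main jobs of that row.

There are also $O(pq^2)$ auxiliary jobs. Each has its own port, length 1 on the machines above, and admissible costs 0.

- For each row $u$, job $F_u$ may take period $p+1$ of machine $(u,1)$.
- For each class $C$, index $b\le q$ and period $t\in H$, job $G(C,b,t)$ may take period $t$ of any machine $(v,b)$ with $v\in C$.

A scenario is given by $\omega=(u,a,v,b,d)$, where $u$ and $v$ lie in distinct classes $C$ and $C'$, and $|d|<p$. We allow $d=0$ only if $p\ge3$ and $b<q$. The *target* of $\omega$ is the variable that puts job $(u,a)$ in offset $d$ of machine $(v,b)$.

In scenario $\omega$, the only open row port is that of $v$. The closed auxiliary ports are those of $F_u$, of $G(C,a,p)$, and of the following jobs, which we call *probes*:

$$\begin{cases}G(C',b,t)\text{ for }p\le t\le p+d-1&\text{if }d>0,\\ G(C',b,t)\text{ for }2p+d\le t\le2p-1&\text{if }d<0,\\ G(C',b+1,p)\text{ and }G(C',b+1,2p-1)&\text{if }d=0.\end{cases}$$

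**Lemma A.1.** *We have $z(\omega)=W+p(a-1)+|d|$ if $d\ne0$, and $z(\omega)=W+pa$ if $d=0$. Every optimal schedule in scenario $\omega$ uses its target.*

*Proof.* Place $F_u$ and $G(C,a,p)$ in row $u$, and the probes in row $v$. Shift the jobs $(u,1),\dots,(u,a-1)$ and use the target for $(u,a)$. If $d\ne0$, send $(v,b)$ to its row port. If $d=0$, send $(v,b+1)$ there and shift $(v,b)$, which fits between the probes because $p\ge3$. Leave all other main jobs at home and all other auxiliary jobs in their ports. This schedule is feasible and has the stated cost, which is less than $2W$.

Now consider an optimal schedule. At most one job is away. A shifted job blocks the home of the next job in its row. Every maximal run of shifted jobs is therefore followed by a job that is away or in a port.

Job $F_u$ blocks the home of $(u,1)$, and the port of row $u$ is closed. So the first job $(u,a')$ of that row that is not shifted is away. The later jobs of row $u$ are then at home, as are all main jobs outside rows $u$ and $v$. Consequently $G(C,a,p)$ lies in row $u$, which forces $a'\ge a$. Likewise, the probes lie in row $v$.

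Let $\nu$ jobs of row $v$ be shifted. The jobs of that row that are not at home are $\nu+1$ consecutive ones, the last of which is in the port. The away job uses some offset $d'$ on the machine of one of them. The total cost is

$$W+p(a'-1+\nu)+|d'|.$$

Suppose $d\ne0$. Since $|d|<p$, optimality gives $a'=a$, $\nu=0$ and $|d'|\le|d|$. The away job thus shares machine $(v,b)$ with the probes. They block all offsets below $d$ if $d>0$, and all offsets above $d$ if $d<0$. Hence $d'=d$.

Suppose $d=0$. The probes displace job $(v,b+1)$ and block every offset of its machine, so $\nu\ge1$. Optimality gives $a'=a$, $\nu=1$ and $d'=0$. The two displaced jobs of row $v$ have indices $\{b,b+1\}$ or $\{b+1,b+2\}$. In the second case the shifted job blocks offset 0 of machine $(v,b+2)$, leaving no place for the away job. So the first case holds, and the target is used. □

The remaining step follows an idea of Sivakumar [11]: the ability to exclude one value of a short hash of a witness is enough to recover a unique witness. We use two published results.

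- **Goldreich and Levin [8]** (see also [7]). Let $\pi\in\mathbb F_2^s$. Suppose a randomized procedure returns $\rho\cdot\pi$ with probability at least $1/2+\eta$, over its coins and a uniform $\rho\in\mathbb F_2^s$. Then, with time and calls polynomial in $s$ and $1/\eta$, one can produce a list that contains $\pi$ with probability at least $1/2$.
- **Valiant and Vazirani [13].** Suppose a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every CNF formula that has exactly one. Then $\mathrm{NP}=\mathrm{RP}$.

*Proof of Theorem 6.3.* Encode a scenario by writing its five entries in binary, using $\kappa=6\log q+\lceil\log(2p-1)\rceil$ bits. Let strings that are not codes stand for one fixed scenario.

Let $\Psi$ be a CNF formula on $s$ Boolean variables with a unique satisfying assignment $\pi$. Let $q\ge|\Psi|$, and let $A$ be a $\kappa\times s$ matrix over $\mathbb F_2$. Consider a circuit that multiplies an assignment by $A$ and decodes the result as a scenario $\omega$. It outputs the state of each port and an indicator for each pair $(a,d)$. For fixed $p$, it needs $O(q^2\log q)$ gates.

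Let $\Phi$ consist of $\Psi$ and the usual clauses for these gates. By Lemma A.1, $z(\omega)$ depends only on $(a,d)$. Charge $2W-z(\omega)$ to the corresponding indicator, and apply Lemma 6.1.

The resulting instance has $n=(1+o(1))q^3$, $m=(1+o(1))q^3$ and $z^*_{\rm IP}=2W$. Every optimal schedule uses the target of the scenario given by $A\pi$.

Distinct scenarios have distinct targets. There are $(2p-1-o(1))n^2$ targets if $p\ge3$, and $(2-o(1))n^2$ if $p=2$. For $p\ge3$ we have $T=3p-2$, and all but $o(n^2)$ job-machine pairs have length $p$. The instance then has $(2p-1+o(1))n^2$ variables in total. It therefore suffices to show that the rule keeps all targets on arbitrarily large instances of this kind.

Suppose instead that it removes a target whenever $q\ge q_0$. Given $\Psi$, take the least power of two $q\ge\max\{q_0,|\Psi|\}$. For every $A$, the code $y(A)$ of the first scenario whose target is removed satisfies $y(A)\ne A\pi$.

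To predict $\rho\cdot\pi$, choose a uniform nonzero $\beta\in\mathbb F_2^\kappa$ and then a uniform matrix $A$ with $\beta^{\mathsf T}A=\rho^{\mathsf T}$. Return $1+\beta\cdot y(A)$. When $\rho$ is uniform, $A$ is uniform and independent of $\beta$. The prediction is correct exactly when $\beta\cdot(y(A)+A\pi)=1$. As $y(A)+A\pi\ne0$, this has probability

$$\frac{2^{\kappa-1}}{2^\kappa-1}\ge\frac12+2^{-\kappa-1}.$$

Since $2^\kappa$ is polynomial in $|\Psi|$, the Goldreich–Levin algorithm produces in polynomial time a list that contains $\pi$ with probability at least $1/2$. Testing its entries against $\Psi$ finds $\pi$. By Valiant and Vazirani, $\mathrm{NP}=\mathrm{RP}$, a contradiction. □

## References

[1] A. Asinowski, B. Keszegh and T. Miltzow, Counting houses of Pareto optimal matchings in the house allocation problem. *Disc. Math.* **339** (2016) 2919–2932.

[2] L. Berghman, F.C.R. Spieksma and V. T'kindt, Solving a time-indexed formulation for an unrelated parallel machine scheduling problem by preprocessing and cutting planes. *RAIRO-Oper. Res.* **55** (2021) S1747–S1765.

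[3] Y. Chen, J. Flum and M. Müller, Lower bounds for kernelizations and other preprocessing procedures. *Theory Comput. Syst.* **48** (2011) 803–839.

[4] Y. Crama and F.C.R. Spieksma, Scheduling jobs of equal length: complexity, facets and computational results. *Math. Prog.* **72** (1996) 207–227.

[5] H. Dell and D. van Melkebeek, Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses. *J. ACM* **61** (2014) Article 23.

[6] N.J. Driebeek, An algorithm for the solution of mixed integer programming problems. *Manage. Sci.* **12** (1966) 576–587.

[7] O. Goldreich, *Foundations of Cryptography: Basic Tools*. Cambridge University Press (2001).

[8] O. Goldreich and L.A. Levin, A hard-core predicate for all one-way functions. *Proc. 21st ACM Symposium on Theory of Computing* (1989) 25–32.

[9] M. Henze, R. Jaume and B. Keszegh, On the complexity of the partial least-squares matching Voronoi diagram. *Proc. 29th European Workshop on Computational Geometry* (2013). The construction is reproduced as Example 8 in [1].

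[10] A.L. Selman, P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. *Math. Syst. Theory* **13** (1979) 55–65.

[11] D. Sivakumar, On membership comparable sets. *J. Comput. Syst. Sci.* **59** (1999) 270–280.

[12] J.P. Sousa and L.A. Wolsey, A time indexed formulation of non-preemptive single machine scheduling problems. *Math. Prog.* **54** (1992) 353–367.

[13] L.G. Valiant and V.V. Vazirani, NP is as easy as detecting unique solutions. *Theor. Comput. Sci.* **47** (1986) 85–93.

[14] R. van Bevern, M. Mnich, R. Niedermeier and M. Weller, Interval scheduling and colorful independent sets. *J. Scheduling* **18** (2015) 449–469.
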